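# A SHORT PROOF OF THE FINITE-VOLUME REPRESENTATION ADVANTAGE FOR TWO-JUMP ENTROPY SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite-volume update evaluates a nonlinear flux that a direct predictor has to approximate. Anonymous (2026) turn this observation into a theorem for periodic scalar conservation laws with two initial jumps, on a time window in which no wave reaches a cell face. There, a fixed linear reconstruction followed by any consistent flux is exact. If the $s$-th derivative of the flux and the sampling density of the jump amplitude stay away from zero, every predictor with at most $P$ polynomial pieces of degree below $s$ in the amplitude has $L^2$ error at least an explicit multiple of $P^{-s}$. We give a simpler proof with the same constant and time window. Exactness follows from the weak equation and the range of the solution, so no Riemann problem is solved and convexity is not needed. The lower bound follows from one first-order identity and an induction, without orthogonal polynomials or beta integrals.

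## 1 INTRODUCTION

Learned finite-volume methods keep the numerical flux and the conservative update, and learn the states passed to the flux. The main theorem of Anonymous (2026), hereafter *the source paper*, shows on an explicit family what is gained by keeping the flux. The result appears there as Proposition 4.1 and, in full, as Theorem A.3.

The original proof rests on two computations. The first builds the entropy solution from a rarefaction and a shock, checks admissibility, joins the waves, and invokes uniqueness. The second bounds polynomial approximation error by pairing the error with a Legendre polynomial in Rodrigues form. It takes two rounds of $s$-fold integration by parts and a beta integral.

Both can be avoided. The cell averages depend only on the solution near the faces, and the initial values there are the *extreme* values of the solution. The distance from the solution to either extreme is therefore a nonnegative conserved density, which moves at bounded speed. For the lower bound, a weighted inequality is easier to prove than the unweighted one, because averaging trades one derivative for two powers of the weight.

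This note contributes:

- **Exactness without solving the equation.** Two piecewise linear test functions give the cell averages of the two-jump family throughout the time window, for any $C^1$ flux (Proposition A.1).
- **The sharp constant from the product rule.** An induction proves the interval estimate and produces its constant one factor at a time (Lemma A.2).
- **The full theorem.** Together these give every assertion of the source paper's Theorem A.3, with its hypotheses of strict convexity and $s\ge2$ relaxed to any $C^1$ flux and $s\ge1$. The derivative and density assumptions for the lower bound are unchanged.

## 2 RELATED WORK

**Representation bounds.** The solution family, the reconstruction, and the theorem come from the source paper, which contains the only earlier proof we know. We keep its last step, which projects the error onto one direction and sums over pieces. Safran & Shamir (2017) use a Legendre coefficient and a sum over pieces to bound piecewise affine approximation of strongly convex functions. Petersen & Voigtlaender (2018) prove related bounds by restriction to lines.

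**Functions with a derivative bounded below.** The unweighted case of Lemma A.2 is classical. Balazard (2022) attributes its constant to Soula (1932); see also Phillips (1970). Balazard's argument is the closest to ours. It also uses induction on the order and differentiation of an integral average. It reduces the problem to monic polynomials and then takes the $L^2$ constant from Legendre theory. Our induction yields the constant itself.

**Hardy averaging.** Identity (7) is of the kind used to prove weighted Hardy inequalities. Its unweighted form reflects the relation between the averaging operator and the shift found by Brown et al. (1965). Removing one order at a time by a first-order integral operator is an idea from von Golitschek's (1983) proof of Müntz's theorem. Gesztesy et al. (2017) iterate Hardy's inequality to obtain higher-order inequalities. We have not seen this device used for Soula's inequality.

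**Finite propagation.** Cone estimates for entropy solutions go back to Kruzhkov (1970), and Lipschitz cone test functions are standard; see, for example, Elling (2014). Here the comparison constants are extreme values, so the cone estimate needs only the weak equation.

## 3 METHOD

### 3.1 THE TWO-JUMP FAMILY

Divide the circle $\mathbb T=\mathbb R/\mathbb Z$ into $N$ cells $K_i=[y_i,y_{i+1})$, where $y_i=ih$, $h=1/N$, and indices are taken modulo $N$. Fix two distinct cells $K_{j_L},K_{j_R}$ that are not neighbors on the circle. Consider

$$
u_t+f(u)_x=0,\qquad u_0=c+a\mathbf 1_{(x_L,x_R)},\qquad a\in I=[a_-,a_+],\quad 0<a_-<a_+ . \tag{1}
$$

The flux $f$ is $C^1$. The jumps $x_L\in K_{j_L}$ and $x_R\in K_{j_R}$, with $x_L<x_R$, lie at distance at least $d_0>0$ from every face. In particular $d_0\le h/2$. Write $z=(x_L,x_R)$ and $L=a_+-a_-$, and fix $T>0$ with

$$
\Lambda T<d_0,\qquad \Lambda=\max_{[c,c+a_+]}|f'|. \tag{2}
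$$

Let $U(t)\in\mathbb R^N$ be the vector of cell averages of the entropy solution. The initial value at face $y_i$ is $k_i=u_0(y_i)\in\{c,c+a\}$.

### 3.2 RECONSTRUCTION AND UPDATE

Set $\sigma(i)=i-1$ if $i\in\{j_L,j_R\}$, and $\sigma(i)=i$ otherwise. The cell $K_{\sigma(i)}$ touches $y_i$ and contains no initial jump. Assign $U_{\sigma(i)}$ to both sides of $y_i$. This reconstruction is local and linear, reproduces constants, and does not depend on $a$, $z$, or time.

A numerical flux $\widehat f$ is consistent if $\widehat f(q,q)=f(q)$. Every such flux therefore gives the same finite-volume increment over a step $\tau$:

$$
p_\tau(U)_i=\frac{\tau}{h}\Big[f\big(U_{\sigma(i)}\big)-f\big(U_{\sigma(i+1)}\big)\Big]. \tag{3}
$$

## 4 THEORETICAL ANALYSIS

We first state the piecewise affine case, which is the source paper's Proposition 4.1. Appendix A contains the general theorem and all proofs.

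**Proposition 4.1** (Separation from piecewise affine predictors)**.** *Let $f$ be smooth and strictly convex. One can choose $c$, $I$, and $T>0$ so that each solution of (1) has a rarefaction and a shock that meet no face up to time $T$, and (3) is its exact cell-average increment for $0<\tau\le T$. Suppose that the density of $a$ given $z$ has a uniform positive lower bound on $I$. Then every predictor that is piecewise affine in $a$ with at most $P$ pieces for each $z$ has population $L^2$ error at least $\gamma\tau/P^2$, whether or not it conserves mass. The constant $\gamma>0$ is independent of $\tau$ and $P$.*

## 5 COMPARISON WITH EARLIER ARGUMENTS

A second proof can be assembled by quoting Kruzhkov's local $L^1$ estimate and Soula's inequality. It is short only because the quoted results carry the work. Table 1 lists what each route needs once that work is included.

Table 1: Ingredients of three proofs of Theorem A.3. All three share the cell balance, the reconstruction, and the sum over pieces.

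| Route | Constant states at the faces | Sharp interval estimate |
|---|---|---|
| Source paper | Rarefaction formula, shock speed, entropy production, gluing, uniqueness | Rodrigues test function, two $s$-fold integrations by parts, beta integral, Cauchy–Schwarz |
| Kruzhkov (1970) with Balazard (2022) | Range bound, local $L^1$ comparison of entropy solutions | Induction down to monic polynomials, then minimality and norm of Legendre polynomials |
| This note | Range bound, one test function in the weak equation | Induction on one product-rule identity |

## 6 CONCLUSION

The separation theorem for the two-jump family follows from two elementary facts. A nonnegative conserved density with bounded speed needs time to reach a face. A lower bound on a derivative survives averaging, up to an explicit factor. The source paper's results on incompatible invariants and calibration are independent of this theorem and are not treated here.

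# A THEORY: FULL STATEMENT AND PROOF

### A.1 EXACT CELL AVERAGES

As usual, an entropy solution is a bounded function $u\in C([0,T];L^1(\mathbb T))$ with $u(0)=u_0$ such that, in distributions,

$$
\partial_t|u-k|+\partial_x\big[\operatorname{sgn}(u-k)\,(f(u)-f(k))\big]\le0\qquad\text{for every }k\in\mathbb R .
$$

Its existence and uniqueness (Kruzhkov, 1970) enter Theorem A.3 only to define the target. We use two direct consequences of the definition.

**Weak equation.** Taking $k$ above and below the range of $u$ gives $u_t+f(u)_x=0$. By mollification and continuity in time, every Lipschitz function $\varphi$ on $\mathbb T\times[0,T]$ then satisfies

$$
\Big[\int_{\mathbb T}u\varphi\,dx\Big]_{t=0}^{t=\tau}
=\int_0^\tau\!\!\int_{\mathbb T}\big(u\varphi_t+f(u)\varphi_x\big)\,dx\,dt,\qquad 0\le\tau\le T. \tag{4}
$$

**Range.** Integrate the inequalities for $k=c$ and $k=c+a$ over $\mathbb T\times[0,t]$ and add them. This gives $\int_{\mathbb T}(|u(t)-c|+|u(t)-c-a|)\,dx\le a$. The integrand equals $a$ where $u(t)\in[c,c+a]$ and is larger elsewhere. Hence $c\le u(t)\le c+a$ almost everywhere.

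**Proposition A.1** (Constant faces and cell balance)**.** *Assume (1)–(2) and put $\delta=d_0-\Lambda T>0$. For every $i$ and $0\le\tau\le T$, we have $u(\tau)=k_i$ almost everywhere within distance $\delta$ of $y_i$, and*

$$
U_i(\tau)-U_i(0)=\frac{\tau}{h}\big[f(k_i)-f(k_{i+1})\big]. \tag{5}
$$

*Proof.* Since $k=k_i$ is an endpoint of $[c,c+a]$, the difference $u-k$ has one sign. Subtract from (4) the same identity for the constant solution $k$, and multiply by that sign. Take

$$
\varphi(x,t)=\big(d_0-\operatorname{dist}(x,y_i)-\Lambda t\big)_+ .
$$

The initial term vanishes, because $u_0=k$ wherever $\varphi(\cdot,0)>0$. Also $\varphi_t=-\Lambda|\varphi_x|$ almost everywhere. Thus

$$
\int_{\mathbb T}|u(\tau)-k|\,\varphi(\cdot,\tau)\,dx
\le\int_0^\tau\!\!\int_{\mathbb T}\big(|f(u)-f(k)|-\Lambda|u-k|\big)|\varphi_x|\,dx\,dt\le0,
$$

which proves the first claim.

Now apply (4) to the time-independent trapezoid that equals $\mathbf 1_{K_i}$ outside the $\delta$-neighborhoods of $y_i$ and $y_{i+1}$ and is linear across each of them. On these neighborhoods $u$ stays equal to $k_i$ and $k_{i+1}$, respectively. The left side of (4) is therefore $h[U_i(\tau)-U_i(0)]$, and the right side is $\tau[f(k_i)-f(k_{i+1})]$. □

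### A.2 THE REPRESENTATION ADVANTAGE

**Lemma A.2** (Weighted interval bound)**.** *Let $r\ge1$ and $s\ge0$ be integers. If $g\in C^s([0,\ell])$ and $g^{(s)}\ge\kappa>0$, then*

$$
\int_0^\ell x^{r-1}g^2\,dx\ \ge\
\left(\frac{\kappa}{(r+s)(r+s+1)\cdots(r+2s-1)}\right)^{2}\frac{\ell^{\,r+2s}}{r+2s}, \tag{6}
$$

*where the product has $s$ factors and equals $1$ when $s=0$. In particular, $r=1$ gives*

$$
\int_0^\ell g^2\,dx\ge\frac{\kappa^2\ell^{2s+1}}{C_s^2},\qquad
C_s=(s+1)\cdots(2s)\sqrt{2s+1}=s!\binom{2s}{s}\sqrt{2s+1}.
$$

*Proof.* We use induction on $s$, for all $r$ and $\kappa$ at once. For $s=0$, use $g^2\ge\kappa^2$. For $s\ge1$, put

$$
v(x)=\int_0^1\theta^{r-1}g(\theta x)\,d\theta .
$$

Differentiation under the integral shows that $v\in C^s([0,\ell])$ and $v^{(s)}\ge\kappa/(r+s)$. Differentiating $x^rv(x)=\int_0^xy^{r-1}g(y)\,dy$ gives $g=xv'+rv$. Squaring this yields

$$
\boxed{\,x^{r-1}g^2=x^{r+1}(v')^2+r\,(x^rv^2)'\,}. \tag{7}
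$$

The last term has integral $r\ell^rv(\ell)^2\ge0$. Drop it and apply the induction hypothesis to $v'$, with $(r,s,\kappa)$ replaced by $(r+2,\ s-1,\ \kappa/(r+s))$. This replacement leaves the right side of (6) unchanged. □

**Input law and predictors.** Write $X(a,z)=U(0)$. Let $z$ have any probability law $\nu$ on the admissible jump positions. Assume that the conditional density of $a$ given $z$ is at least $\beta/L$ almost everywhere on $I$, where $0<\beta\le1$. The norms are

$$
\|V\|_M^2=h\sum_iV_i^2,\qquad \|G\|_{\mathcal H}^2=\mathbb E\,\|G(X(a,z))\|_M^2 .
$$

Let $\mathcal B_{P,s-1}$ be any class of measurable predictors $b$ such that, for each $z$, the map $a\mapsto b(X(a,z))$ is a polynomial of degree at most $s-1$ on each of at most $P$ intervals partitioning $I$. The partition may depend on $b$ and $z$.

**Theorem A.3** (Exactness and separation; Anonymous, 2026, here without convexity)**.** *Assume (1)–(2) and let $0<\tau\le T$.*

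*(i) The reconstruction of Section 3.2, followed by any consistent numerical flux, gives the exact increment*

$$
m_\tau(U(0)):=U(\tau)-U(0)=\tau\,[f(c+a)-f(c)]\,w,\qquad w=\frac{e_{j_R}-e_{j_L}}{h}, \tag{8}
$$

*where $e_j$ are the coordinate vectors. The rollout is exact for every sequence of steps of total length at most $T$.*

*(ii) Let $s\ge1$. Suppose that $f$ is $C^s$ on $c+I$ and that $f^{(s)}$ has one sign there, with $|f^{(s)}|\ge\kappa_f>0$. Under the input law above, for every $P\ge1$ and every class $\mathcal P$ containing $p_\tau$,*

$$
\inf_{b\in\mathcal B_{P,s-1}}\|b-m_\tau\|_{\mathcal H}\ \ge\
\Gamma_{P,s}:=\frac{\tau\sqrt{2/h}\,\kappa_fL^s\sqrt\beta}{C_sP^s}>0,
\qquad \inf_{p\in\mathcal P}\|p-m_\tau\|_{\mathcal H}=0. \tag{9}
$$

*The lower bound also holds for the mass-conserving members of $\mathcal B_{P,s-1}$, and $T$ does not depend on $P$.*

*Proof.* **1. Exactness.** The pair $(k_i,k_{i+1})$ is $(c,c+a)$ for $i=j_L$ and $(c+a,c)$ for $i=j_R$. In all other cells $k_i=k_{i+1}$. So (5) gives the formula in (8).

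In particular, cells without a jump keep their averages, and $U_{\sigma(i)}(t)=k_i$ for all $t\le T$. Comparing (3) with (5) now gives

$$
p_\tau(U(t))=U(t+\tau)-U(t)\qquad\text{whenever }t\ge0,\ t+\tau\le T .
$$

This proves (i). At $t=0$ it shows that $m_\tau$ is a function of $U(0)$ alone and agrees with $p_\tau$, which gives the second part of (9).

**2. Lower bound.** Fix $b$ and $z$, and let $\ell_1,\dots,\ell_P$ be the lengths of the pieces, padded with zeros if necessary. Since $\|w\|_M=\sqrt{2/h}$, the component

$$
g(a)=\big\langle (m_\tau-b)(X(a,z)),\ w/\|w\|_M\big\rangle_M
$$

equals $\tau\sqrt{2/h}\,f(c+a)$ minus a polynomial of degree below $s$ on each piece. Apply Lemma A.2 to $g$ or $-g$ on each piece, with $\kappa=\tau\sqrt{2/h}\,\kappa_f$. By convexity of $\ell\mapsto\ell^{2s+1}$,

$$
\int_I\|(m_\tau-b)(X(a,z))\|_M^2\,da\ \ge\ \int_Ig^2\,da
\ \ge\ \frac{\kappa^2}{C_s^2}\sum_{j=1}^P\ell_j^{2s+1}
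\ \ge\ \frac{\kappa^2L^{2s+1}}{C_s^2P^{2s}} .
$$

Multiplying by $\beta/L$ and integrating against $\nu$ gives $\|b-m_\tau\|_{\mathcal H}^2\ge\Gamma_{P,s}^2$. This holds for every $b$, including those that conserve mass. Finally, condition (2) does not involve $P$. □

### A.3 THE CONVEX CASE AND SHARPNESS

*Proof of Proposition 4.1.* A smooth strictly convex function has $f''>0$ somewhere. Choose $c$ and $I$ so that $f''\ge\kappa_f>0$ on $[c,c+a_+]$, and choose $T$ as in (2). Theorem A.3 with $s=2$ gives exactness and the error bound, with

$$
\gamma=\frac{\kappa_fL^2\sqrt{2\beta/h}}{12\sqrt5}.
$$

It remains to name the two waves. By Proposition A.1, $u$ is constant near every face. Its restriction to a jump cell, extended to $\mathbb R$ by the two face values, is therefore the entropy solution of a Riemann problem. For $f''>0$, that solution is a rarefaction when the left state is smaller and a shock when it is larger (LeVeque, 2002, Chapter 11). So the wave at $x_L$ is a rarefaction and the wave at $x_R$ is a shock. This textbook classification is used only here, and Theorem A.3 does not depend on it. □

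**Sharpness.** Reversing the induction gives a polynomial with $g^{(s)}\equiv\kappa$ and equality in (6). For $s=0$, take $g=\kappa$. Given such a polynomial $\widetilde g$ for $(r+2,\ s-1,\ \kappa/(r+s))$, set $v(x)=-\int_x^\ell\widetilde g$ and $g=xv'+rv$. Then $g^{(s)}=(r+s)v^{(s)}=\kappa$. The term dropped from (7) has integral zero, because $v(\ell)=0$. Hence $C_s$ cannot be improved.

**Scope.** As in the source paper, the reconstruction is tailored to the two prescribed jump cells, and the time window is shorter than $h/(2\Lambda)$. The theorem compares the stated function classes and makes no claim about what a trained network learns.
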